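# How Much Envy Does Pareto Optimality Force When Items Are Complements?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fair allocation when each agent lists disjoint bundles of at most $k$ items and adds up her values for the listed bundles that she receives in full. For $k=1$, some Pareto-optimal allocation is envy-free up to one item. Pyne, Viswanathan, Yang and Zick recently showed that this fails for $k=2$. We determine how badly it fails.

Let $\ell_k(m)$ be the least $\ell$ such that every instance with $m$ items has a Pareto-optimal allocation that is envy-free up to $\ell$ items. For pairs, we prove
$$\sqrt m/(\log m)^{O(1)}\le \ell_2(m)\le 3\sqrt m,$$
and every maximum Nash welfare allocation meets the upper bound. For every $k\ge3$ we prove $\ell_k(m)=\Theta(m)$, using only four agents. The linear bound persists when all listed bundles have value one, provided that $k$ is a sufficiently large constant and bundle sizes may differ.

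In contrast, if items may remain unassigned, deleting $2k$ items suffices for two agents, and deleting $k$ items suffices for binary submodular preferences over complements of size exactly $k$.

## 1 Introduction

We ask whether fairness and efficiency can coexist when items are useful only in small groups. Without complements they can. Under additive valuations, maximizing Nash welfare gives an allocation that is both Pareto optimal (PO) and envy-free up to one item (EF-1) [5].

Pyne, Viswanathan, Yang and Zick [12] introduce *submodular preferences over complements* (SPOC) as a model of limited complementarity. Each agent groups items into disjoint *complements* of size at most $k$, and benefits only from the complements she receives in full. Their applications show why small values of $k$ matter.

**Courses.** A seat in a lecture may be useless without a seat in its lab. Different students link different courses and value them differently.

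**Computing resources.** A job may need a processor, a memory reservation and a network slot together. A user's utility is the total value of the jobs she can run.

The authors of [12] give a two-agent, four-item instance with no PO and EF-1 allocation. In that instance, deleting a second item removes the envy. One might therefore expect complements to change only the unit of indivisibility, so that envy-freeness up to $f(k)$ items is always compatible with efficiency. We show that this is false, already for pairs, and find the true growth rate.

### 1.1 Our contribution

Our main results concern agents who are *additive* over their complements, with arbitrary positive values. With unit values, this is the free-matroid case of the model of [12]. Going beyond binary values is the direction left open there.

**Theorem 1.1.** Let $\ell_k(m)$ be the least $\ell$ such that every instance with $m$ items and any number of additive $\mathrm{SPOC}_k$ agents has a PO and EF-$\ell$ allocation. Then
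$$\frac{\sqrt m}{(\log m)^{O(1)}}\le\ell_2(m)\le3\sqrt m,\qquad\text{and}\qquad \ell_k(m)=\Theta(m)\ \text{ for every }k\ge3 .$$

Since $\ell_1(m)=1$ [5], the exponent of the unavoidable envy is $0$ for single items, $\frac12$ for pairs and $1$ for triples. For pairs, maximizing Nash welfare is the best Pareto-optimal rule in the worst case, up to polylogarithmic factors. For triples, no Pareto-optimal rule beats the trivial bound by more than a constant factor.

The lower bounds are the main technical work. They apply to all allocations, complete or not. We transfer the linear bound to the binary model of [12] for large constant $k$. We also identify two cases in which the envy depends only on $k$.

| Preferences | Lower bound on $\ell$ | Upper bound on $\ell$ |
|---|---|---|
| Additive, $k=2$ | $\sqrt m/(\log m)^{O(1)}$, with $O(\log m)$ agents | $3\sqrt m$ |
| Additive, $k\ge3$ | $\Omega(m)$, with four agents | $m$ |
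| Binary, mixed sizes, $k$ a large constant | $\Omega(m)$, with four agents | $m$ |
| Additive, two agents | $k$ | $2k$ |
| Binary, all sizes exactly $k$ | $k$ | $k$ |

*Table 1: The least $\ell$ for which PO and EF-$\ell$ allocations always exist. The last two upper bounds may leave items unassigned. All upper bounds are existence results.*

### 1.2 Related work

PO and EF-1 allocations exist for additive [5] and binary submodular [1, 3] valuations. Mackenzie and Suzuki [9] show that they need not exist for general submodular valuations. For subadditive valuations, EF-1 is compatible with half of the optimal Nash welfare [2].

The closest quantitative result is by Chandramouleeswaran and Nimbhorkar [6]. They give an instance with $3\ell+2$ items, one XOS agent and one additive agent that has no PO and EF-$\ell$ allocation. Our valuations are supermodular, so they are XOS only when they are additive over items. Moreover, Theorem 5.1 rules out two-agent examples of this kind for bounded $k$.

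With complements, approximate fairness and efficiency are attainable if supply constraints may be violated [4, 11]. Pyne et al. [12] keep supply fixed and approximate welfare. They also show that EF-$\ell$ can cost almost half of the utilitarian welfare. That leaves compatibility with PO undecided, and their instance does have a PO and EF-2 allocation by Proposition 5.2.

Non-convexity is a classical obstacle to envy-free and efficient division of divisible goods [13, 8]. Our lower bounds build such an obstacle from small complements. Our upper bound combines the exchange argument of [5] with the standard device of cutting alternating paths into short pieces, used for example in [7].

## 2 Preliminaries

There are $n$ agents and a set $G$ of $m$ items. An *allocation* $X$ gives the agents disjoint bundles $X_1,\dots,X_n\subseteq G$. As in [12], items may remain unassigned. We write $u_i=v_i(X_i)$ for agent $i$'s utility.

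**Preferences over complements.** Agent $i$ has a list $\mathcal L_i$ of pairwise disjoint nonempty bundles of size at most $k$, her *complements*. She is an *additive* $\mathrm{SPOC}_k$ agent if each $C\in\mathcal L_i$ has a value $v_i(C)>0$ and
$$v_i(S)=\sum_{C\in\mathcal L_i,\ C\subseteq S}v_i(C).$$
She is a *binary* $\mathrm{SPOC}_k$ agent [12] if $v_i(S)$ is the rank of $\{C\in\mathcal L_i:C\subseteq S\}$ in a matroid on $\mathcal L_i$. She *holds* $C$ if $C\in\mathcal L_i$ and $C\subseteq X_i$. An allocation is *clean* if removing any item from any bundle lowers its owner's utility.

We use the following criteria.

- **Envy.** $X$ is EF-$\ell$ if for all $i\ne j$ there is $S\subseteq X_j$ with $|S|\le\ell$ and $v_i(X_j\setminus S)\le u_i$.
- **Pareto optimality.** $X$ is PO if no allocation raises some utility without lowering another.
- **Nash welfare.** A maxNSW allocation maximizes the number of positive utilities and, subject to that, their product. It is PO.

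**Lemma 2.1.** Suppose that all agents are additive over their complements.

(a) If $X$ is EF-$\ell$ and $i$ values each complement at most $\delta$, then $v_i(X_j)\le u_i+\ell\delta$ for all $j$.

(b) Let $X$ be PO, let $i$ hold $C$ and $j$ hold $C'$, and suppose both complements are on both lists. If $v_i(C)=v_i(C')$, then $v_j(C')\ge v_j(C)$.

*Proof.* Deleting an item destroys at most one complement of $i$, which gives (a). If (b) failed, exchanging $C$ and $C'$ would be a Pareto improvement. ∎

## 3 Linear Envy for Complementary Triples

**Theorem 3.1.** There is a constant $c>0$ such that, for all large $m$, some instance with $m$ items and four additive $\mathrm{SPOC}_3$ agents has no PO and EF-$\lfloor cm\rfloor$ allocation. The values can be integers bounded by an absolute constant.

Both of our lower bounds follow one plan. There are two *teams*: team $p$ is $\{p,p^*\}$ and team $q$ is $\{q,q^*\}$. Teammates have the same list. There are three blocks $P,Q,Z$, worth about $L,L,2L$, and a little cash. Dividing a block between the teams destroys value.

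Agent $p^*$ gets a small bonus $D$ from $P$, and $q^*$ gets the same bonus from $Q$. Collecting both bonuses while keeping utilities balanced requires dividing $Z$, which costs more than $D$. So one team, say $p$, takes both $P$ and $Q$. Then $p^*$ takes $P$, $p$ takes $Q$, and $q^*$ envies $p$.

Removing this envy requires making team $q$ the richer team. The cash is only enough to make the teams equal, so some value must be wasted. But then it is better to let the teams exchange roles, which recreates the envy in the other direction.

**Blocks.** For every large $r$ there is a 3-regular bipartite multigraph with $r$ vertices per side in which at least $\gamma\min(|S|,2r-|S|)$ edges leave every vertex set $S$. Here $\gamma>0$ is an absolute constant. For example, the graphs of [10] have second eigenvalue at most $2\sqrt2$, which gives $\gamma=(3-2\sqrt2)/2$.

Subdivide each edge with $2T$ new *interior* vertices, and call the resulting path a *strand*. The new graph is bipartite with $(3T+1)r$ vertices per side. We call this number the *capacity* of the block.

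The items of the block are the edges of the new graph. We identify each vertex with the set of its two or three incident edges. Left vertices are complements of team $p$, and right vertices are complements of team $q$. Held vertices thus form an independent set. The *waste* of the block is its capacity minus the number of held vertices.

In this section, $O(\cdot)$ hides only absolute constants.

**Lemma 3.2.** The waste $\omega$ of a block is nonnegative. One of the teams holds only $O(T\omega)$ of its vertices. At most $r+2\omega$ of its items lie in no held complement.

*Proof.* Charge each strand
$$T-\#\{\text{held interior vertices}\}+\tfrac13\bigl(1-\#\{\text{held endpoints}\}\bigr).$$
The charges sum to $\omega$. Call a strand *left-pure* if all its left vertices are held, and define *right-pure* likewise. Pure strands have charge $0$. An impure strand with zero, one or two held endpoints has charge at least $\frac13$, $1$ or $\frac23$, respectively. So $\omega\ge0$, and at most $3\omega$ strands are impure.

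Let $S$ be the set of endpoints of left-pure strands. No right-pure strand has an endpoint in $S$, so every strand leaving $S$ is impure. By expansion, there are either $O(\omega)$ left-pure strands or $O(\omega)$ right-pure strands. This proves the second claim.

Finally, there are $3r(2T+1)$ items, and each of the $(3T+1)r-\omega$ held vertices contains at least two of them. ∎

**The instance.** Let $T$ be a sufficiently large constant that is a perfect square, and let $h$ be a large multiple of $T^4$. Put
$$L=(3T+1)h,\qquad d=T^{-2},\qquad D=dL,\qquad \ell=dD,\qquad M=L/\sqrt T+D .$$
Blocks $P$ and $Q$ have $r=h$, and hence capacity $L$. Block $Z$ has $r=2h-h/\sqrt T$, and hence capacity $2L+D-M$. There are also $M$ *cash* items, each a singleton complement of value $1$ for every agent. The total number of items is at most $10L$.

Agents $p$ and $q$ value each of their vertices at $1$. So do $p^*$ and $q^*$, with two additions:

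- $p^*$ adds a *bonus* $d$ for each of her vertices in $P$, and $q^*$ does the same in $Q$.
- Both add a *tie-breaking term* $jT^{-5}$ for the $j$-th interior vertex along a strand.

Each tie-breaking term is less than $d$, and together they sum to $O(\ell)$. All values are multiples of $T^{-5}$ in $[1,2]$, so they scale to bounded integers.

*Proof of Theorem 3.1.* Suppose $X$ is PO and EF-$\ell$. All cash is assigned, by PO. Let $s_i$ be the number of complements held by $i$, and let $\omega$ be the total waste. Let $b_p,b_q\in[0,D]$ be the bonuses collected by $p^*$ and $q^*$. The total utility is
$$U=4L+D-\omega+b_p+b_q+O(\ell),\tag{1}$$
where the last term is nonnegative.

**Step 1: $\omega=O(h)$.** Suppose some block has waste at least $7h$, and agent $i$ holds $n_i$ of its vertices. Reallocate the block by giving $i$ all her interior vertices on $\lceil(n_i+h)/T\rceil$ strands. This uses at most
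$$\frac{(3T+1)r-3h}{T}+4\le3r$$
strands, so it is feasible. Each agent gains at least $h$ vertices of the block, which outweighs the tie-breaking terms. This contradicts PO.

**Step 2: every $s_i$ and $u_i$ equals $L+O(h)$.** We claim that $v_i(X_j)\ge s_j-O(h)$ for all $i,j$. This is clear for teammates.

For opponents, divide the interior vertices held by $j$ into maximal *stretches* of consecutive same-side vertices along a strand. A stretch of $t$ vertices covers $t-1$ vertices of $i$. A stretch can end for three reasons:

- The interior of the strand ends.
- The next same-side vertex is held by $j$'s teammate. By Lemma 2.1(b) and the tie-breaking terms, this happens at most once per strand.
- The next same-side vertex is not held. Then the item just before that vertex lies in no held complement.

By Lemma 3.2 and Step 1, there are $O(h)$ stretches. There are also only $O(h)$ non-interior vertices, so the claim holds. Since $u_i=s_i+O(h)$ and $\sum_i s_i=4L+O(h)$, Lemma 2.1(a) completes the step.

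**Step 3: the waste must be paid for by bonuses.** We show that
$$(1-d)\,\omega\le b_p+b_q-D+O(\ell).\tag{2}$$
Put $\theta=d(D+\omega+\ell)$. By (1), it suffices to rule out $U\le4L+2D-\theta-4$. Suppose this inequality holds. For this step only, assume by symmetry that $u_p+u_{p^*}\ge U/2$.

Lemma 2.1(a) gives $u_{p^*}\ge u_p-2\ell$, so $u_{p^*}\ge L-\omega-\ell$. Set
$$n_{p^*}=\lfloor u_{p^*}-D+\theta\rfloor+1,\qquad n_i=\lfloor u_i\rfloor+1\quad(i\ne p^*).$$
Then
$$n_p+n_{p^*}\le2L+M,\qquad n_q+n_{q^*}\le2L+D,\qquad\sum_i n_i\le4L+D.$$
The first inequality uses Step 2 and $M\ge3\sqrt T\,h$. The other two use the bound on $U$.

Give $P$ and $Q$ to team $p$, and give $Z$ to team $q$. By the three inequalities, the cash can be divided so that each agent $i$ receives $n_i$ complements. Let $p^*$ take hers from $P$ first. Since $n_{p^*}\ge L-(D+\omega+\ell)$, her bonus is at least $D-\theta$. Every agent is now strictly better off, a contradiction.

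**Step 4: $\omega=O(\ell)$.** By (2), $\omega=O(D)$, so $T\omega=O(L/T)$. By Lemma 3.2 and symmetry, we may assume that team $p$ holds only $O(T\omega)$ vertices of $Z$.

By Step 2, team $p$ then holds at least $L-M-O(L/T)>L/2$ vertices in each of $P$ and $Q$. Lemma 3.2 now shows that team $q$ holds only $O(T\omega)$ vertices there. Hence $b_q=O(\omega/T)$. Since $b_p\le D$ and $T$ is large, (2) gives $\omega=O(\ell)$.

**Step 5: $q^*$ envies $p$.** Put $\mu=T\ell=D/T$. With $O(\mu)$ exceptions, team $p$ holds all left vertices of $P$ and $Q$ and no vertex of $Z$. Let $y$ be the amount of cash held by $p$. Then
$$s_q+s_{q^*}\le2L+D-y+O(\mu).$$
Lemma 2.1(a) gives $s_{q^*}\le s_q+\ell$, so
$$u_{q^*}\le L+(D-y)/2+O(\mu).\tag{3}$$

Let $t$ be the number of vertices of $Q$ held by $p^*$. We claim that $2t\le y+O(\mu)$. This is clear if $t=0$. If $t>0$, then $p$ holds nothing in $P$, by Lemma 2.1(b). Thus $s_{p^*}\ge L+t-O(\mu)$ and $s_p\le L-t+y+O(\mu)$. The claim follows from $s_{p^*}\le s_p+\ell$.

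Agent $p$ holds all but $t+O(\mu)$ left vertices of $Q$, and each of these has at most three neighbours. Therefore
$$v_{q^*}(X_p)\ge(1+d)(L-3t)+y-O(\mu).$$
Subtracting (3), and using the claim and $y\le M$, we get
$$v_{q^*}(X_p)-u_{q^*}\ge\tfrac12D-\tfrac32dM-O(\mu)=\bigl(\tfrac12-O(T^{-1/2})\bigr)D>2\ell .$$
This contradicts Lemma 2.1(a).

Since $T$ is a constant, $\ell$ is linear in the number of items. Adding worthless items gives the result for every large $m$. ∎

### 3.1 Binary preferences

Bounded integer values can be simulated by enlarging the complements.

**Corollary 3.3.** There are constants $k_0$ and $c'>0$ such that, for all large $m$, some instance with $m$ items and four binary $\mathrm{SPOC}_{k_0}$ agents has no PO and EF-$\lfloor c'm\rfloor$ allocation. All four matroids can be free.

The proof is in the appendix. The complements in this instance have different sizes, which is necessary by Proposition 5.2.

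## 4 Square-Root Envy for Complementary Pairs

Two agents' lists of pairs interact along paths and cycles. These are cheap to cut, which limits the envy.

**Theorem 4.1.** Let $X$ be a maxNSW allocation for additive $\mathrm{SPOC}_2$ agents. For all $i\ne j$, agent $i$'s envy of $j$ can be removed by deleting at most $3\sqrt{|X_j|}$ items from $X_j$.

*Proof.* Let $A$ be the set of $i$'s complements contained in $X_j$. We may assume $A\neq\emptyset$, so PO gives $u_j>0$.

Suppose $u_i=0$. Moving any member of $A$ to $i$ must reduce $j$'s utility to zero. So all members of $A$ meet one fixed complement of $j$, which gives $|A|\le2$. We delete one item from each.

Now suppose $u_i>0$. Join two members of $A$ if they meet a common complement held by $j$. This graph has maximum degree two. Let $s=\lceil\sqrt{2|A|}\rceil$. A path or cycle with $r\ge s$ vertices can be broken into components with fewer than $s$ vertices by removing at most $\lceil r/s\rceil\le2r/s$ vertices. Do this throughout the graph.

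Let $A_1,A_2,\dots$ be the remaining components, with values $\alpha_1\ge\alpha_2\ge\cdots$ to $i$. Let $\beta_t$ be $j$'s value for the complements she holds that meet $A_t$. Different components meet different complements of $j$, so $\sum_t\beta_t\le u_j$.

Moving $A_t$ to $i$ cannot increase the Nash product, so $(u_i+\alpha_t)(u_j-\beta_t)\le u_iu_j$. Hence
$$\alpha_t\le(u_i+\alpha_t)\frac{\beta_t}{u_j}\le(u_i+\alpha_1)\frac{\beta_t}{u_j}.$$
Summing over $t$ gives $\sum_{t\ge2}\alpha_t\le u_i$.

It therefore suffices to delete one item from each removed complement and from each member of $A_1$. This deletes at most $2|A|/s+s-1\le2\sqrt{2|A|}\le3\sqrt{|X_j|}$ items. ∎

### 4.1 A nearly matching lower bound

**Theorem 4.2.** There is an integer constant $C$ with the following property. For all integers $R\ge3$ and $N\ge R^C$, some instance with $2R+4$ additive $\mathrm{SPOC}_2$ agents and at most $CRN^{2R+6}$ items has no PO and EF-$N^{R-2}$ allocation.

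For each fixed even $n\ge10$, this gives the lower bound $\Omega_n(m^{1/2-5/(n+2)})$ with $n$ agents. To obtain Theorem 1.1, set $N=R^C$, take the largest $R$ with $CRN^{2R+6}\le m$, and add worthless items. Then $R=O(\log m)$ and $m\le R^{O(1)}N^{2R+6}$. Hence $N^{R-2}\ge\sqrt m/(\log m)^{O(1)}$.

The difficulty is that a block made of pairs can be divided cheaply. We make dividing $Z$ expensive by adding a chain of *couples*. Dividing $Z$ unbalances the first couple. To avoid envy, that couple must divide a cycle of more valuable pairs, which unbalances the next couple, and so on. The last cut costs more than $D$. *Tokens* let the couples pass savings on to the teams, so that such a loss violates PO.

**Parameters.** In this subsection, $O(\cdot)$ hides factors bounded by a fixed power of $R$. The constant $C$ is chosen so that $N$ is much larger than all of these factors. Put
$$\ell=N^{R-2},\quad D=N^{R+4},\quad w=N^{R+5},\quad V=N^{2R+6},\quad L=N^{2R+8},$$
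$$d=D/L,\qquad\sigma=N^{-R-3},\qquad\rho=N^{-R-1},\qquad \delta_t=N^{t+5}\quad(0\le t\le R).$$
Let $M_0=Nw+D$, and let $M_t=N^tw$ for $1\le t\le R$. We use the relations
$$\ell\delta_0=\sigma V=\frac1\sigma=\frac DN,\qquad d=\frac\sigma N,\qquad\rho V=w=\delta_R=ND,$$
$$w+\ell\delta_t=O\!\left(\frac{M_t}N\right),\qquad M_t\le\frac VN,\qquad\frac{DM_t}V=\frac{\delta_{t-1}}N\quad(\text{the last for }t\ge1).$$

**Agents.** Level $0$ consists of teams $p$ and $q$. For $1\le t\le R$, level $t$ consists of a couple $p_t,q_t$. Each level thus has a $p$-side and a $q$-side.

**Long cycles.** There are even cycles $P,Q,S_0,\dots,S_R$. Their vertices are items. Their edges, called alternately *odd* and *even*, are complements. Each edge has a *price*, which is $\delta_0$ on $P$ and $Q$ and $\delta_t$ on $S_t$.

The cycles $P$ and $Q$ have $2L/\delta_0$ edges each. Together they form a *zone* $I_0$, and each counts as a single *run*.

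The cycle $S_t$ consists of $w/\delta_t$ identical periods. A period is a run of consecutive edges belonging to a zone $O_t$, followed by a run belonging to a zone $I_{t+1}$. The second run is omitted when $t=R$. Runs of $O_0$ have $2(2L-Nw)/w$ edges, and all other runs on these cycles have $2V/w$ edges.

The *capacity* of a zone is half the total price of its edges. It is $2L$ for $I_0$, $2L-Nw$ for $O_0$, and $V$ otherwise. The zone $O_0$ plays the role of $Z$.

The $p$-side of level $t$ lists the odd edges of $I_t$ and the even edges of $O_t$. The $q$-side lists the other edges of these two zones.

**Cash and tokens.** Level $t$ has $M_t$ cash items. Each has price and capacity $1$, and is a singleton complement for the agents of that level only.

For each $0\le t\le R$ there are $J=12V$ tokens of type $t$. A token is an 8-cycle with edges $e_1,\dots,e_8$ of price $1$. It has capacity $4$.

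- All four agents of level $0$ list the odd edges of every token. Edges $e_1,e_3$ are *at home* with team $p$, and $e_5,e_7$ with team $q$.
- For $t\ge1$, both $p_t$ and $q_t$ list the even edges of the tokens of type $t$. Edges $e_2,e_4$ are at home with $p_t$, and $e_6,e_8$ with $q_t$.

Each agent lists edges of only one parity on each cycle, so her complements are disjoint. The number of items is at most an absolute constant times $RV$.

**Values.** Agents value their complements at their prices, with three changes.

- A token edge away from home is *discounted*, by $\sigma$ at level $0$ and by $\rho$ at the other levels.
- Agent $p^*$ adds a bonus $d\delta_0$ for each of her edges in $P$, and $q^*$ does the same in $Q$.
- Each of $p^*,q^*$ orders her edges cycle by cycle, including tokens, going once around each cycle. She adds positive tie-breaking terms that increase strictly along this order and sum to less than $\sigma$.

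*Proof of Theorem 4.2.* Suppose $X$ is PO and EF-$\ell$. Let $s_i$ be the total price of the complements held by $i$.

The *waste* of a zone, cycle or token is its capacity minus the price of its held edges. It is nonnegative, and no cash is wasted. Let the *loss* $\lambda$ be the total waste plus the total discount on held edges. Write $\Gamma$ for the total capacity and $b_p,b_q\in[0,D]$ for the bonuses. The total utility is
$$U=\Gamma-\lambda+b_p+b_q+O(1).\tag{4}$$

We use three observations.

1. On each long cycle, the edges held by $p$ precede those held by $p^*$. The same holds among token edges at home with team $p$, and likewise for team $q$. This follows from Lemma 2.1(b).
2. At most one team holds discounted token edges. Otherwise two agents would both gain by exchanging such edges.
3. Call a long cycle *pure* if it has no waste. Its held edges are then exactly the odd ones or exactly the even ones. An impure cycle with edge price $\delta$ has waste $j\delta$ for an integer $j\ge1$. It has $2j$ uncovered vertices, so its held edges form at most $2j\le2\lambda/\delta$ *arcs* of consecutive edges of one parity.

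**Step 1: $\lambda=O(w)$.** Consider $P$, $Q$, or a zone other than $I_0$. Suppose it has edge price $\delta$ and $g\le w/\delta$ runs. Discard the first and last edge of each run, and group the other edges into slots of two adjacent edges. These slots touch no other zone.

We can reallocate by giving each interested agent a sequence of consecutive slots, skipping one slot between agents. Each agent takes the edge of her own parity in each of her slots. If the waste were at least $(g+7)\delta$, each of these at most four agents could receive one more edge than before. So PO bounds the waste by $O(w)$.

Now consider the tokens of one type. An agent who derives value $x$ from them would strictly gain from $\lfloor x/(4-4\rho)\rfloor+1$ whole tokens. At most six agents are interested, so this reallocation is feasible if the waste is at least $4\rho J+25$. The token waste is therefore $O(w)$. Finally, the total discount is $O(\rho V)=O(w)$.

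**Step 2: each level is balanced.** For agents $i,j$ of level $t$, we show that
$$|s_i-s_j|,\ |u_i-u_j|=O(w+\ell\delta_t)=O(M_t/N).\tag{5}$$
On a long cycle with edge price $\delta$, split the edges held by $j$ at the ends of arcs, at the ends of runs, and at changes between teammates. By observations 1 and 3, this gives $O(w/\delta)$ stretches. A stretch of $r$ edges covers $r-1$ edges of the other parity in the same zone.

On cash and tokens, $i$ and $j$ have the same list. Thus $v_i(X_j)\ge s_j-O(w)$. Also $u_i=s_i+O(w)$, so Lemma 2.1(a) gives (5).

**Step 3: every couple has total utility at least $3V$.** Suppose couple $t$ does not. Then it holds fewer than $3V/(1-\rho)$ token edges. By Step 1, at least $8V$ tokens of type $t$ have all four odd edges held.

By observation 2, some team holds both of its home edges in each of these tokens. By observation 1, the two edges are held by the same agent in all but at most one token.

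Some bundle therefore contains $4V-1$ copies of $e_2$, or $4V-1$ copies of $e_6$. After any $\ell$ deletions, this bundle is still worth more than $3V$ to $p_t$ or to $q_t$. This contradicts EF-$\ell$.

**Step 4: the loss must be paid for by bonuses.** We show that
$$\lambda\le b_p+b_q-D+O(1).\tag{6}$$
By (4), it suffices to rule out $U\le\Gamma+D-5R-4$. Suppose this inequality holds. Assume that team $p$ has at least as much utility as team $q$. The other case is symmetric and uses even edges.

We build a new allocation, starting with all odd edges of all long cycles. This gives $V$ to each member of each couple. Give couple $t$ the least number $j_t$ of tokens, with edges at home, such that
$$2V+M_t+4j_t\ge\lceil u_{p_t}\rceil+\lceil u_{q_t}\rceil .$$
The right side is at most $s_{p_t}+s_{q_t}\le2V+M_t+4J$, so $j_t\le J$. Step 3 gives $j_t\ge1$, so the left side exceeds the couple's old utility by at most $5$.

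To reach $\lceil u_i\rceil$, a member $i$ of the couple needs $\lceil u_i\rceil-V-2j_t$ cash items. By (5), this number is $M_t/2+O(M_t/N)$, which is positive. The two requirements sum to at most $M_t$, so both can be met.

Give all remaining tokens to level $0$, with edges at home. Each team receives the same number $\tau\ge2J$ of token edges. Put $B=2L+D+\tau$. If $p^*$ takes $P$, then team $p$ has value $B$ without cash. Team $q$ has value $B$ with all the cash of level $0$. Here we ignore the tie-breaking terms, which only help.

The capacity left for level $0$ is $2B-D$. By our assumption on $U$ and Step 1, the old total utility of level $0$ lies between $2B-O(w)$ and $2B-4$. By (5), the targets $n_i=\lfloor u_i\rfloor+1$ at this level all equal $B/2+O(w)$. They satisfy
$$n_p+n_{p^*}\le B+M_0,\qquad n_q+n_{q^*}\le B,\qquad\sum_i n_i\le2B.$$
So the cash can be divided to meet both teams' total targets.

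Give $P$ to $p^*$ and $Q$ to $p$. Divide the odd edges of $O_0$ as evenly as possible between $q$ and $q^*$. Each of the four agents still needs $\tau/2+O(Nw)$, which is a positive integer. Her team's token edges and cash have unit value and supply this amount exactly. The result Pareto dominates $X$, which proves (6).

**Step 5: $\lambda=O(1)$.** By (6), $\lambda\le D+O(1)<\delta_R$, so $S_R$ is pure. By symmetry, assume that its odd edges are held.

For a zone $W$, let $z(W)$ be the fraction of its even edges that are held. Thus $z(O_R)=0$. We claim that, for $1\le t\le R$,
$$z(O_{t-1})=z(I_t)+O(\lambda/w),\tag{7}$$
$$z(I_t)=z(O_t)+O(M_t/V+\lambda/w),\tag{8}$$
and that
$$z(I_0)=z(O_0)+O\bigl((M_0+\lambda/\sigma)/L\bigr).\tag{9}$$

For (7), the two fractions are equal if $S_{t-1}$ is pure. Otherwise there are at most $2\lambda/\delta_{t-1}$ arcs. Each arc contributes equally to the two fractions, up to the contribution $\delta_{t-1}/w$ of one period.

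For (8), a token with no waste and no discounted even edge gives equal amounts to $p_t$ and $q_t$. There are $O(\lambda/\rho)$ other tokens. Hence
$$s_{q_t}-s_{p_t}=2V\bigl(z(I_t)-z(O_t)\bigr)+O(M_t+\lambda/\rho).$$
Now (8) follows from (5) and $\rho V=w$.

Similarly, the price held by team $q$ minus the price held by team $p$ is
$$4L\bigl(z(I_0)-z(O_0)\bigr)+O(M_0+\lambda/\sigma).$$
Together with (5), this gives (9).

Since $\lambda=O(D)$, all error terms in (7)–(9) are $O(1/N)$. So $z(W)=O(1/N)$ for every zone. In particular, every pure cycle has its odd edges held.

We now sharpen this bound. If $S_{t-1}$ is pure, then $z(O_{t-1})=0$. Otherwise $\lambda\ge\delta_{t-1}=NDM_t/V$, and (7) and (8) give
$$Dz(O_{t-1})\le Dz(O_t)+O(\lambda/N).$$
This inequality thus holds in both cases. Summing over $t$ gives $Dz(O_0)=O(\lambda/N)$.

If $Q$ is pure, then $b_q=0$. Otherwise $\lambda\ge\delta_0\ge NdM_0$, and (9) gives
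$$b_q\le2Dz(I_0)=O\bigl(\lambda/N+dM_0+\lambda d/\sigma\bigr)=O(\lambda/N).$$
Substituting this and $b_p\le D$ into (6) yields $\lambda=O(1)$.

**Step 6: $q^*$ envies $p$.** Now $\lambda<\delta_0$, so every long cycle is pure and has its odd edges held. Team $p$ holds $P$ and $Q$, and team $q$ holds $O_0$.

Let $2y=O(V)$ be the number of token edges held at level $0$. Only $O(1/\sigma)=O(D/N)$ tokens involve waste or a discount. Each team therefore holds $y+O(D/N)$ token edges, so
$$s_p+s_{p^*}\ge2L+y-O(D/N),\qquad s_q+s_{q^*}\le2L+D+y+O(D/N).$$
Applying Lemma 2.1(a) within each team gives $s_p\ge s_{p^*}-O(D/N)$ and $s_q\ge s_{q^*}-O(D/N)$. Hence
$$s_p\ge L+\frac y2-O(D/N),\qquad u_{q^*}\le L+\frac y2+\frac D2+O(D/N).$$

Agent $p$ holds edges of $Q$ of total price $L-O(V)$. Indeed, if she does not hold all of $Q$, then Lemma 2.1(b) shows that she holds nothing in $P$. Tokens and cash contribute only $O(V)$ to $s_p$.

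By observation 1, her edges form at most one stretch on each of $P$ and $Q$. Therefore
$$v_{q^*}(X_p)\ge s_p+d\bigl(L-O(V)\bigr)-O(\delta_0+\sigma V)\ge s_p+D-O(D/N).$$
So $q^*$ envies $p$ by at least $D/2-O(D/N)>2\ell\delta_0$. This contradicts Lemma 2.1(a). ∎

## 5 Fair and Efficient Allocations in Two Special Cases

In the following two cases, the necessary envy does not grow with $m$. Both results may leave items unassigned. Their proofs are in the appendix.

**Theorem 5.1.** Every instance with two additive $\mathrm{SPOC}_k$ agents has a clean PO and EF-$2k$ allocation.

**Proposition 5.2.** Every instance with binary $\mathrm{SPOC}_k$ agents whose complements all have size exactly $k$ has a clean PO and EF-$k$ allocation.

Neither bound can be lowered below $k$, by a direct extension of the example in [12]. Arrange $k^2$ items in a grid. One agent values each row at $1$, and the other values each column at $1$. A PO allocation gives everything to one agent, and the other's envy survives any $k-1$ deletions.

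## 6 Conclusions and Future Work

For additive values over complements, Pareto optimality can force envy of about $\sqrt m$ items with pairs and of $\Theta(m)$ items with triples. In the binary model with large constant $k$, the answer is $k$ when all complements have size $k$, and $\Theta(m)$ when sizes may differ.

We do not know whether three agents can force unbounded envy for fixed $k$. We also do not know the smallest $k$ for which binary preferences force linear envy, or whether the polylogarithmic gap for pairs can be closed.

## A Missing Proofs from Section 3

*Proof of Corollary 3.3.* Take the instance of Section 3, with values scaled to integers of size at most $W=2T^5$. Each item $g$ lies in one complement of each agent $i$. Let $w_i(g)$ be that complement's value.

Replace $g$ by the items $(g,z)$ with $z\in\prod_i\{1,\dots,w_i(g)\}$. Replace each $C\in\mathcal L_i$ by the unit-value *copies*
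$$C^{(r)}=\{(g,z):g\in C,\ z_i=r\},\qquad1\le r\le v_i(C).$$
These are disjoint and have size at most $k_0=3W^3$. The number of items grows by a factor of at most $W^4$. If complements of two different agents meet, then every copy of one meets every copy of the other.

Let $X'$ be PO in the new instance. If $i$ holds a copy of $C$, no other agent holds a copy of a complement meeting $C$. By PO, $i$ therefore holds all copies of $C$. Thus $X'$ induces an allocation $X$ of the original instance with the same utilities. Any Pareto improvement of $X$ would lift to the new instance, so $X$ is PO.

Hence some agent $i$ envies some bundle $X_j$ after any $\ell$ deletions. Deleting $\ell$ items from $X'_j$ affects at most $\ell$ original items, so her envy also survives in $X'$. ∎

## B Missing Proofs from Section 5

*Proof of Theorem 5.1.* Write $F_i=v_i(G)$. Suppose agent 1 envies agent 2 in a clean PO allocation $X$. Superadditivity gives $v_1(X_1)<F_1/2$.

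Since $X_2$ is a union of agent 2's complements, $v_2(G\setminus X_2)=F_2-v_2(X_2)$. The allocation $(X_2,G\setminus X_2)$ improves agent 1, so it must hurt agent 2. Thus $v_2(X_2)>F_2/2$. In particular, at most one agent is envious.

Order the PO utility vectors by increasing utility of agent 1, and choose a clean allocation for each. Agent 2 has no envy in the first, and agent 1 has none in the last. Suppose none of these allocations is EF-$2k$. Then there are consecutive allocations $X,Y$ such that the condition fails for agent 1 in $X$ and for agent 2 in $Y$.

Let $n_1$ count agent 1's complements in $X_2$, and let $n_2$ count agent 2's complements in $Y_1$. Both exceed $2k$. By symmetry, assume $n_1\ge n_2$, and put $\eta=2k/n_2$.

Delete one item from each of agent 2's $2k$ best complements in $Y_1$. She remains envious, so
$$v_2(Y_2)<(1-\eta)v_2(Y_1)\le(1-\eta)\bigl(F_2-v_2(Y_2)\bigr).$$
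Therefore
$$v_2(Y_2)<\frac{1-\eta}{2-\eta}F_2\le\Bigl(1-\frac\eta2\Bigr)\frac{F_2}2 .$$

Each complement of agent 2 meets at most $k$ complements of agent 1. By averaging, some complement of agent 1 in $X_2$ can be moved to her at a cost to agent 2 of at most $(k/n_1)v_2(X_2)$.

After this move, agent 1 has more than $v_1(X_1)$. Agent 2 has more than $(1-\eta/2)F_2/2$, and hence more than $v_2(Y_2)$. A PO vector that weakly dominates this outcome lies strictly between those of $X$ and $Y$, a contradiction. ∎

*Proof of Proposition 5.2.* We adapt the leximin argument for matroid rank valuations [1, 3]. Choose a clean allocation whose increasingly sorted utility vector is lexicographically largest. It is PO, and $|X_j|=ku_j$ for every $j$.

Suppose $i$ envies $j$. By matroid exchange, $X_j$ contains a complement that would raise $i$'s utility by one. Moving it costs $j$ at most $k$. If $u_j\ge u_i+k+1$, this move improves the sorted vector. So $u_j\le u_i+k$.

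All complements have size $k$, so $X_j$ contains at most $u_j$ complements of $i$. Delete one item from each of $k$ of them, or from all of them if there are fewer. The remaining value to $i$ is at most $\max(0,u_j-k)\le u_i$. ∎
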